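# On the Complexity of Minimal Unsatisfiable LTL Formulas with One Variable and One Negation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hantry, Saïs and Hacid proved that recognizing a minimal unsatisfiable LTL formula (MU-dec) is PSPACE-complete and that computing one (MU-search) is FPSPACE-complete. We study how far the input, in negation normal form, can be restricted. (1) Both results hold for formulas with a single variable that is negated exactly once. Without binary temporal operators, two negations suffice and one gives polynomial time. (2) For every fragment defined by the usual operator sets, a number of variables and a temporal depth, we classify MU-dec as polynomial, $D^P$-complete or PSPACE-complete. (3) Inherent vacuity is PSPACE-complete with one variable, both for single occurrences and for all occurrences of a subformula. All the PSPACE and FPSPACE lower bounds come from one construction, which represents the minimal sets of any monotone polynomial-space property as the minimal unsatisfiable weakenings of a formula.

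## 1 Introduction

An unsatisfiable specification in Linear Temporal Logic (LTL) can be explained by replacing subformula occurrences with TRUE for as long as it stays unsatisfiable. The formulas where this process stops are called minimal unsatisfiable (MU), a notion due to Schuppan [8]. Let $MU(f)$ be the set of those obtained from $f$. We study two problems.

| **MU-dec** | **MU-search** |
|---|---|
| **input:** an LTL formula $f$ | **input:** an LTL formula $f$ |
| **output:** whether $f$ is MU | **output:** an element of $MU(f)$, or "no" if $f$ is satisfiable |

For propositional CNF, MU-dec is $D^P$-complete [7], and its analogue for quantified CNF is PSPACE-complete [6]. For LTL, Hantry, Saïs and Hacid [5] proved that MU-dec is PSPACE-complete and MU-search is FPSPACE-complete. They deduced the same bounds for inherent vacuity [4] with single occurrences. Their reductions use unboundedly many variables and negations. Restricted inputs are better understood for satisfiability. It has been classified by temporal operators [9], by number of variables and temporal depth [3], and by Boolean connectives [1]; see [2] for a survey. In particular, Demri and Schnoebelen [3] showed that it is PSPACE-hard with one variable, or with two if $\mathcal X$ is absent. Such results do not transfer directly to minimality. An encoding adds subformulas, and a single redundant occurrence among them makes every output of the reduction a negative instance.

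In this paper we show that the LTL lower bounds on MU-dec and MU-search in [5] hold with one variable and one negation. This is optimal unless P = PSPACE, since negation-free formulas are easy. To our knowledge, hardness with one negation is new even for satisfiability. We also determine the complexity of MU-dec in the fragments of [3], and extend the vacuity result of [5] to all occurrences of a subformula.

We use the selector gadget of Papadimitriou and Wolfe [7], which [5] adapted to LTL. Spreading variables along the time axis and simulating $\mathcal X$ by $\mathcal U$ are also known ideas [3, 9]. The new ingredients are a fixed formula that supplies the only negation, and an encoding by early and late pulses that makes every added occurrence necessary.

Section 2 gives the definitions. Section 3 presents the construction, the resulting lower bounds and the matching upper bounds. Section 4 concludes.

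## 2 Preliminaries

**Complexity**

As in [5], a search problem is in FPSPACE if it is solved by a polynomial-space function with output of polynomial length. A reduction between search problems consists of two logspace functions. The first maps the instance. The second, given the original instance and any solution of its image, returns a solution. $D^P$ is the class of intersections of an NP language with a coNP language, and $D^P$-hardness refers to polynomial-time reductions.

**LTL**

Except when discussing vacuity, we take formulas in negation normal form. They are built from TRUE, FALSE and literals with $\wedge,\vee,\mathcal X,\mathcal F,\mathcal G,\mathcal U,\mathcal W$, and have the usual semantics on infinite words. Thus $A\,\mathcal U B$ holds at time $t$ if $B$ holds at some $t'\ge t$ and $A$ holds throughout $[t,t')$. Also $A\,\mathcal W B\equiv(A\,\mathcal U B)\vee\mathcal GA$. Powers $\mathcal X^a$ are written out in full.

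A *leaf* is an occurrence of a literal, and a *negation* is a negative leaf. The *depth* is the nesting depth of temporal operators. An *atom* is a literal $l$ or a formula $\mathcal Xl$. We write ${\sim}l$ for the opposite literal and put ${\sim}\mathcal Xl=\mathcal X{\sim}l$. A *clause* is a disjunction of atoms. A word is *periodic* if it has the form $z^\omega$.

**Fact 1** ([9, 3]). LTL satisfiability is in PSPACE. It is in NP if the only temporal operator is $\mathcal X$, if the only ones are $\mathcal F,\mathcal G$, or if the depth is at most one. It is in P if both the depth and the number of variables are bounded by constants.

At bounded depth, $\mathcal W$ can be eliminated with polynomial growth, so it does not affect these statements.

**Weakening and minimal unsatisfiable formulas**

A *weakening* of $f$ replaces some disjoint subformula occurrences by TRUE. It is *proper* if it differs from $f$. A formula is *MU* if it is unsatisfiable and all its proper weakenings are satisfiable. $MU(f)$ is the set of MU weakenings of $f$. To *erase* a leaf is to replace it by TRUE.

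All connectives are monotone. Hence an unsatisfiable formula without constants is MU exactly when erasing any one leaf makes it satisfiable. For CNF, this is minimality under clause deletion.

**Fact 2** ([7]). MU-dec is $D^P$-complete for propositional CNF.

**Definition 1.** Let $f$ be a formula without constants, with disjoint marked occurrences $s_1,\dots,s_n$. The leaves outside them are *hard*. We require that every occurrence strictly containing some $s_i$ contains a hard leaf. For $S\subseteq[n]=\{1,\dots,n\}$, let $f_S$ be $f$ with every $s_i$, $i\notin S$, replaced by TRUE. We say that $f$ *realizes* an upward closed family $\mathcal P\subseteq2^{[n]}$ if:

- **(R1)** $f_S$ is unsatisfiable for every $S\in\mathcal P$.
- **(R2)** For $S\notin\mathcal P$, erasing an arbitrary leaf in each $s_i$ with $i\notin S$ makes $f$ satisfiable.
- **(R3)** Erasing any hard leaf makes $f$ satisfiable.

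**Lemma 1.** If $f$ realizes $\mathcal P$, then $MU(f)=\{f_S: S\text{ is minimal in }\mathcal P\}$.

**(proof)** Let $f'$ be an unsatisfiable weakening of $f$. By (R3) it keeps every hard leaf, so all replacements lie within the $s_i$. By (R2), the set $S$ of indices of unchanged $s_i$ belongs to $\mathcal P$. By (R1), $f_S$ is an unsatisfiable weakening of $f'$. If $f'$ is MU, it follows that $f'=f_S$, and $S$ is minimal by (R1).

Conversely, let $S$ be minimal. An unsatisfiable weakening of $f_S$ has its unchanged set in $\mathcal P$ and contained in $S$. It therefore equals $f_S$. ∎

## 3 Complexity results

MU-dec requires one unsatisfiability test and at most $|f|$ satisfiability tests. MU-search can be solved greedily with polynomially many tests. So the two problems are in PSPACE and FPSPACE respectively. Our lower bounds concern five classes.

| class | temporal operators | restriction |
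|---|---|---|
| $\mathcal C_1$ | $\mathcal X,\mathcal F,\mathcal G,\mathcal U$ | one variable, one negation |
| $\mathcal C_2$ | $\mathcal X,\mathcal G$ | one variable, two negations |
| $\mathcal C_3$ | $\mathcal G,\mathcal U$ | two variables |
| $\mathcal C_4$ | $\mathcal X,\mathcal G$ | depth two |
| $\mathcal C_5$ | $\mathcal G,\mathcal U$ | depth two |

**Realizing a polynomial-space property**

Fix a deterministic polynomial-space machine that halts on all inputs $(x,S)$, where $S\subseteq[n]$ is given by $n$ bits. Assume that, for each $x$ and $n$, the family $\mathcal P$ of accepted sets is upward closed. The formulas in Lemmas 2–4 are computed from $(x,1^n)$ in logarithmic space.

We use variables for a configuration of the machine, together with $b,r,d_1,d_2,u_1,\dots,u_n$. A state is *live* if $d_1$ and $d_2$ are both false, and *dead* otherwise. Let halting configurations be their own successors. The standard tableau encoding gives clauses $C_1,\dots,C_m$ of three kinds.

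1. Clauses containing $\neg b$. They say that if $b$ holds, then $r$ is false and the configuration is the initial one for $(x,\{i:u_i\text{ holds}\})$.
2. Clauses containing $r$. They say that if $r$ is false, then the configuration is not accepting, the next configuration is its successor, and $r$ holds next exactly when the current configuration is rejecting.
3. The clauses $r\vee\mathcal X\neg d_1$ and $r\vee\mathcal X\neg d_2$.

Only the last two clauses mention $d_1$ or $d_2$. No clause has repeated or opposite atoms.

Add variables $y_1,\dots,y_m$, and put $Y=\bigvee_jy_j$ and $\pi_i=\bigvee_{j\ne i}y_j$. Let $T$ be the conjunction of all clauses

$$C_i\vee\pi_i,\qquad \neg y_i\vee{\sim}\alpha\vee\pi_i\quad(\alpha\text{ an atom of }C_i),\qquad \neg y_i\vee\neg y_j\quad(i<j).$$

The marked occurrences are $s_i=u_i\vee Y$. With conjunctions bracketed to the left, define

$$
\begin{aligned}
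\mathit{Step}&=d_1\vee d_2\vee T,\\
\mathit{Start}&=\neg d_1\wedge\neg d_2\wedge(b\vee Y)\wedge s_1\wedge\dots\wedge s_n,\\
g&=\mathcal G(\mathit{Step})\wedge\mathit{Start}.
\end{aligned}
$$

**Lemma 2.** The formula $g\in\mathcal C_4$ realizes $\mathcal P$. For $S\notin\mathcal P$, the formula $g_S$ has a periodic model. After any hard leaf is erased, $g$ has a model $(M_0M_1)^\omega$ whose state $M_1$ is dead.

**(proof)** Wherever $T$ holds, at most one $y_i$ is true. If exactly one is, then $C_i$ holds while all its atoms fail, which is impossible. So $T$ says that all $y_i$ are false and all $C_i$ hold.

Let $S\in\mathcal P$. A model of $g_S$ starts in a live state where $b$ holds and the $u_i$ describe a superset of $S$. The machine accepts this superset. By induction, the successive states are live, have $r$ false, and follow the computation. The accepting configuration then violates a clause of kind 2. This proves (R1).

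Let $S\notin\mathcal P$. Follow the computation on $(x,S)$ up to rejection, with all $y_i$ false and $b$ true only at the start. Append a live state with $r$ true, then a dead state, and repeat this word forever. The result satisfies $g_S$. Erasing a leaf of a clause makes that clause valid, so (R2) follows.

For (R3) we choose $M_0,M_1$ according to the position of the erased leaf. Unless stated otherwise, $M_0$ is live, the listed values refer to $M_0$, and the unlisted $y_j$ are false.

- *The leaf $\neg d_i$ of Start.* Make $d_i$ and $y_1$ true.
- *In $b\vee Y$.* Make $b$ false, and make $r$ and all $u_i$ true. Every $C_i$ holds.
- *The disjunct $d_1$ or $d_2$ of Step.* Make $y_1$ true.
- *In $C_i\vee\pi_i$.* Make $y_i$ true, and choose the two states so that all atoms of $C_i$ fail at time 0.
- *In $\neg y_i\vee{\sim}\alpha\vee\pi_i$.* Make $y_i$ true, and let $\alpha$ be the only atom of $C_i$ that holds at time 0.
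- *In $\neg y_i\vee\neg y_j$.* Make $y_i$ and $y_j$ true. Every $\pi_h$ holds.

Each case prescribes at most one of $d_1,d_2$ in $M_1$. We can therefore make $M_1$ dead, and the resulting word is a model. ∎

**Reducing the number of variables and negations**

Order the variables of $g$, starting with $d_1,d_2$. Give them offsets $a(d_1)=2$, $a(d_2)=9$, and then $22,35,\dots$ in steps of 13. Let $L$ be the last offset plus 11. The *slot* of variable $v$ at time $t$ is $tL+a(v)$. Consecutive slots are 13 apart, except that those of $d_1,d_2$ are 7 apart.

For $e\in\{0,1\}$ and $a=eL+a(v)$, the *code* of the atom $\mathcal X^e\neg v$ is $\mathit{Hit}_a$, and the code of $\mathcal X^ev$ is $\mathit{Miss}_a$. These formulas depend on the target class:

| | $\mathit{Frame}$ | $\mathit{Hit}_a$ | $\mathit{Miss}_a$ |
|---|---|---|---|
| $\mathcal C_1$ | $\mathcal G\big((\mathcal Xp)\,\mathcal U\,(p\,\mathcal U\,\mathcal X^3\neg p)\big)$ | $\mathcal X^{a+1}p\wedge\mathcal X^{a+2}p$ | $\mathcal X^ap\vee\mathcal X^{a+3}p$ |
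| $\mathcal C_2$ | $\mathcal G(\neg p\vee\mathcal X\neg p)$ | $\mathcal X^ap\wedge\mathcal X^{a+3}p$ | $\mathcal X^{a+1}p\vee\mathcal X^{a+2}p$ |
| $\mathcal C_3$ | $p$ | $\mathcal N^aq$ | $\mathcal N^a\neg q$ |

Here $\mathcal N\varphi$ abbreviates $p\,\mathcal U\,(\neg p\wedge(\neg p\,\mathcal U\,(p\wedge\varphi)))$. It contains $\varphi$ once, so $\mathcal N^aq$ has size $O(a)$. A hat denotes replacement of each atom by its code. Define

$$
\begin{aligned}
f_1&=\mathit{Frame}\wedge\mathcal G(\widehat{\mathit{Step}})\wedge\mathcal G\mathcal F(\widehat{\mathit{Start}}),\\
f_2&=\mathit{Frame}\wedge\mathcal G(\widehat{\mathit{Step}})\wedge\widehat{\mathit{Start}},\\
f_3&=\mathit{Frame}\wedge\mathcal G(\neg p\vee\widehat{\mathit{Step}})\wedge\widehat{\mathit{Start}},
\end{aligned}
$$

with marked occurrences $\hat s_1,\dots,\hat s_n$. In $f_1$ and $f_2$, only the frame contains negations.

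**Lemma 3.** For $i=1,2,3$, the formula $f_i\in\mathcal C_i$ realizes $\mathcal P$.

**(proof)** We write words over the single variable $p$ as binary sequences.

**A- A model of $(f_i)_S$ gives a model of $g_S$.**

*Case $f_1$.* A model $w$ of the frame has infinitely many zeros. Suppose $w(j)=0$ with $j\ge1$. Then $\mathcal Xp$ fails at $j-1$, so $p\,\mathcal U\,\mathcal X^3\neg p$ holds there. Since $p$ fails at $j$, we get $w(j+2)=0$ or $w(j+3)=0$. Hence the factor $111$ eventually stops occurring. From then on, $\mathit{Hit}_a$ and $\mathit{Miss}_a$ never hold together.

Choose a time $t_0$ beyond this point at which $\widehat{\mathit{Start}}_S$ holds. Declare $v$ false at time $t$ exactly when $\mathit{Hit}_{a(v)}$ holds at $t_0+tL$. If a code holds at $t_0+tL$, then its atom holds at $t$. By monotonicity, the new word satisfies $g_S$.

*Case $f_2$.* The frame forbids $11$, so $\mathit{Hit}_a$ and $\mathit{Miss}_a$ never hold together. Argue as before, with $t_0=0$.

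*Case $f_3$.* From time $t$, go to the first time $\ge t$ where $p$ fails, and then to the first later time where $p$ holds. Call the result $J(t)$. Then $\mathcal N\varphi$ holds at $t$ exactly when $J(t)$ exists and $\varphi$ holds there.

Declare $v$ false at time $t$ exactly when $J^{tL+a(v)}(0)$ exists and satisfies $q$. If $J^{tL}(0)$ exists, then $p$ holds there, hence so does $\widehat{\mathit{Step}}$, and true codes again give true atoms. If it does not exist, the new state at $t$ is dead. So the new word satisfies $g_S$.

By Lemma 2, this proves (R1).

**B- Pulses.**

Let $M$ be a word over the variables of $g$. Choose directions $\varepsilon(v)\in\{-1,1\}$ with $\varepsilon(d_1)\ne\varepsilon(d_2)$. Put $\sigma=2$ for $f_1,f_2$ and $\sigma=1$ for $f_3$.

Each slot $tL+a(v)$ produces one *pulse*. The pulse is at the slot if $v$ is false in $M(t)$, and is displaced by $\sigma\varepsilon(v)$ otherwise. Let $\Pi\subseteq\mathbb N$ be the set of pulses.

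The pulses of $d_1,d_2$ for time $t$ are $7\pm\sigma c$ apart, where $c$ counts the true variables among $d_1,d_2$. Other consecutive pulses are at least 9 apart. Therefore:

- **(P1)** Consecutive pulses are at least 3 apart, and their distance is odd when $\sigma=2$.
- **(P2)** The only pulse within distance 4 of a slot is its own.
- **(P3)** Both $j+2$ and $j+9$ lie in $\Pi$ only if $j=tL$ and $M(t)$ is live.

**C- From pulses to words.**

By *index* $j$ we mean time $j$ for $f_1,f_2$, and time $2j$ for $f_3$. We construct a word with the following properties.

- **(W1)** The frame holds.
- **(W2)** At index $j$, $\mathit{Hit}_a$ holds iff $j+a\in\Pi$, and $\mathit{Miss}_a$ holds iff $j+a\notin\Pi$.
- **(W3)** With any leaf erased, a code $\mathit{Miss}_a$ holds at every index.
- **(W4)** For each leaf of the code of $\mathcal X^e\neg v$, some value of $\varepsilon(v)$ makes the code, with that leaf erased, hold at all indices $tL$.

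*Case $f_1$.* Let $w$ alternate, except that $w(j+1)=w(j+2)$ for $j\in\Pi$. By (P1), we can choose $w(0)$ so that every repeated letter is 1. Then $w$ avoids $00$ and $111$, and

$$j\in\Pi\iff w(j+1)=w(j+2)=1\iff w(j)=w(j+3)=0.$$

This is (W2). If $w(j+1)=0$, then $w(j)=1$ and one of $w(j+3),w(j+4)$ is 0. So $p\,\mathcal U\,\mathcal X^3\neg p$ holds wherever $\mathcal Xp$ fails, which happens infinitely often. This gives (W1). Property (W3) holds because $\mathit{Miss}_a$ is a disjunction.

By (P2), the four letters starting at a slot are

$$0110\ \text{(pulse on time)},\qquad0101\ \text{(late)},\qquad1010\ \text{(early)}.$$

After an erasure, $\mathit{Hit}_a$ tests only one of these letters. The test succeeds on time. It also succeeds for one direction of displacement, because the other two patterns are complementary. This gives (W4).

*Case $f_2$.* Use the complement of the word $w$. It avoids $11$, so (W1) holds. The equivalences and patterns above give (W2)–(W4) in the same way.

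*Case $f_3$.* Let $p$ hold at the even times. Let $q$ hold at $2j$ and $2j+1$ exactly when $j\in\Pi$. Properties (W1) and (W2) are immediate. For $l\in\{q,\neg q\}$, each formula $\varphi=\mathcal N^cl$ has the same value at $2j$ and $2j+1$.

Consider $\mathcal N\varphi$ at index $j$. If either left operand of $\mathcal U$ is erased, it suffices that $\varphi$ holds at index $j+2$. If the conjunct $\neg p$ or the conjunct $p$ is erased, it suffices that $\varphi$ holds at index $j$.

Thus each leaf on $p$ in $\mathcal N^al$ determines a sign $\eta$ such that, after erasure, the code holds at index $j$ whenever $l$ holds at index $j+a$ or $j+a+\eta$. Pulses are never adjacent, which gives (W3). Choosing $\varepsilon(v)=\eta$ gives (W4). If $l$ itself is erased, the code holds at every index.

**D- Conditions (R2) and (R3).**

By (W2), each code has at index $tL$ the value of its atom at time $t$ in $M$. At all other indices, (P3) shows that $\hat d_1\vee\hat d_2$ holds, and hence so does $\widehat{\mathit{Step}}$. When $M$ is periodic, its initial state recurs infinitely often, as the conjunct with $\mathcal G\mathcal F$ in $f_1$ requires.

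For (R2), encode a periodic model of $g_S$. Each $\hat s_j$ is a disjunction of Miss codes, so by (W3) it holds once any of its leaves is erased.

For (R3), first take a hard leaf inside the code of an atom. Let $M$ be a periodic model of $g$ with the leaf of that atom erased. By (W3) or (W4), we can make the weakened code hold at all indices $tL$. This prescribes at most one direction, so it is compatible with $\varepsilon(d_1)\ne\varepsilon(d_2)$. The encoded word is a model.

The remaining hard leaves are treated directly.

- *The frame of $f_1$.* After any of its three leaves is erased, the frame follows from $\mathcal G\mathcal F\neg p$. Take $(1^K0)^\omega$ with $K>|f_1|$. All Miss codes hold everywhere, so $\widehat{\mathit{Step}}$ does too. The negation-free formula $\widehat{\mathit{Start}}$ holds at the start of each period.
- *The frame of $f_2$.* After an erasure, $1^\omega$ is a model.
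- *The disjunct $\neg p$ of $f_3$.* Encode any word whose first state satisfies Start.
- *The frame of $f_3$.* Encode a word whose first state satisfies Start and whose later states are dead. Delete the first letter of the encoding. The codes at the initial time keep their values, and $\neg p$ now holds there. ∎

**Lemma 4.** Some formula in $\mathcal C_5$ realizes $\mathcal P$.

**(proof)** Take a fresh variable $p$. For $c\in\{p,\neg p\}$, let $\mathit{Step}^c$ be Step with each atom $\mathcal Xl$ replaced by $c\,\mathcal U\,({\sim}c\wedge l)$. Put

$$f_5=\mathcal G(\neg p\vee\mathit{Step}^{p})\wedge\mathcal G(p\vee\mathit{Step}^{\neg p})\wedge\mathit{Start}.$$

Given a model of $(f_5)_S$, keep time 0 and the times at which $p$ has just changed. If there are finitely many, append dead states. The result satisfies $g_S$, which proves (R1).

Conversely, add an alternating $p$ to the models of Lemma 2. This proves (R2), and also (R3) for the leaves of Start.

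Any other hard leaf lies in the conjunct containing some $\mathit{Step}^c$. It comes from an atom of Step, or it is the added disjunct ${\sim}c$, which we treat like $d_1$. Take $M_0,M_1$ from Lemma 2 for that atom. Let $E$ be a dead state, chosen to satisfy $l$ if the atom is $\mathcal Xl$. Consider the word

$$(M_0,c)\ (E,c)\ (M_1,{\sim}c)\ (E,{\sim}c)^\omega .$$

All states after the first are dead, and the conjunct for ${\sim}c$ holds trivially. At time 0, each unchanged $\mathcal U$-formula reads its literal in $M_1$. The formula $c\,\mathcal U\,({\sim}c\wedge l)$ holds there after any one of its three leaves is erased. So the word is a model. ∎

Lemmas 1–4 give our main result.

**Theorem 1 (Realization).** Fix a polynomial-space machine whose accepted sets $S\subseteq[n]$ form an upward closed family $\mathcal P$ for each $x$ and $n$. In each of $\mathcal C_1,\dots,\mathcal C_5$, one can compute from $(x,1^n)$, in logarithmic space, a formula $f$ with $n$ marked occurrences such that

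$$MU(f)=\{f_S:S\text{ is minimal in }\mathcal P\}.$$

**Deciding and searching minimal unsatisfiable formulas**

**Theorem 2 (MU-dec, MU-search).** In each of $\mathcal C_1,\dots,\mathcal C_5$:

1. Satisfiability is PSPACE-complete. So is MU-dec, even on unsatisfiable inputs.
2. MU-search is FPSPACE-complete, even when $|MU(f)|=1$.
3. Computing $|MU(f)|$ is FPSPACE-complete.

**(proof)** Counting can be done in polynomial space by enumerating weakenings, so only hardness remains.

1. Take a PSPACE language $\Lambda$ and $n=1$. For satisfiability, let $\mathcal P$ be empty if $x\in\Lambda$, and $\{\{1\}\}$ otherwise. For MU-dec, let $\mathcal P$ be $\{\{1\}\}$ if $x\in\Lambda$, and $\{\emptyset,\{1\}\}$ otherwise. Then $f$ is unsatisfiable, and it is MU exactly when $x\in\Lambda$.

2. Fix a polynomial-space function solving the given search problem. Pad its output on $x$, reversibly, to a string $z$ of known polynomial length $k$. Identify $[2k]$ with $[k]\times\{0,1\}$, and put $S_z=\{(j,z_j):j\in[k]\}$. Let $\mathcal P$ consist of the supersets of $S_z$. Then $MU(f)=\{f_{S_z}\}$. We read $z$ in logarithmic space from the marked conjuncts that survive.

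3. Let $\mathcal P$ consist of the sets containing $S_{z'}$ for some $z'\le z$, reading $k$-bit strings as integers. Then $|MU(f)|=z+1$. ∎

For vacuity, negation may occur anywhere. Following [4], a formula $h$ is *inherently vacuous for single occurrences* if replacing one positive occurrence by FALSE, or one negative occurrence by TRUE, gives a different but equivalent formula. It is *inherently vacuous for all occurrences* if $h\equiv\forall\xi.\,h[\psi\leftarrow\xi]$ for some subformula $\psi$ other than TRUE and FALSE. Here $\xi$ is a fresh variable, quantified over all sequences of truth values.

The reduction in [5] produces valid formulas. These are always vacuous in the second sense, by taking $\psi$ to be a variable.

**Corollary 1.** For formulas with one variable and temporal operators $\mathcal X,\mathcal G$, both versions of inherent vacuity are PSPACE-complete. Computing an equivalent strengthening that is non-vacuous for single occurrences is FPSPACE-complete.

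**(proof)** The upper bounds follow from polynomially many validity tests. For all occurrences, the formula to test is $h\Rightarrow h[\psi\leftarrow\xi]$.

Take $f\in\mathcal C_2$ from the reduction to MU-dec, and put $h=\neg(p\vee\mathcal Xf)$. Then $h\equiv\neg p$.

If $f$ is not MU, replacing $\hat s_1$ by TRUE preserves this equivalence. The formula $\hat s_1$ occurs only once, since no other clause of $g$ contains $u_1$ and all the $y_j$ positively. So $h$ is vacuous in both senses.

If $f$ is MU, every proper weakening of $p\vee\mathcal Xf$ has a model starting with $\neg p$. This excludes single occurrences. It also excludes all occurrences of any $\psi\notin\{p,h\}$: they are all positive in $p\vee\mathcal Xf$, so quantifying amounts to replacing them by TRUE. For $\psi\in\{p,h\}$, the quantified formula is equivalent to FALSE. So $h$ is vacuous in neither sense.

Finally, for unsatisfiable $f$, the equivalent non-vacuous strengthenings of $\neg f$ are the negations of the elements of $MU(f)$. Apply Theorem 2(2). ∎

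**The number of negations is optimal**

**Theorem 3.** Satisfiability, MU-dec and MU-search are solvable in polynomial time for:

- (a) formulas without negations;
- (b) formulas without $\mathcal X$ in which at most one variable is negated;
- (c) formulas without $\mathcal U,\mathcal W$ that have at most one negation.

**(proof)** These classes are closed under weakening, so it suffices to decide satisfiability. Variables that are never negated can be made always true. This settles (a) and leaves one variable $p$ in the other cases. A formula can be evaluated on an ultimately periodic word in polynomial time, so we only need a short list of candidate models.

*(b)* We follow the one-variable argument of [3]. Formulas without $\mathcal X$ are invariant under stuttering. So a model can be taken to be $(01)^\omega$, $(10)^\omega$ or $z_jc^\omega$, where $z_jc$ is an alternating word of length $j+1$.

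Fix $c$, and let $\varphi_j$ be the value of $\varphi$ on $z_jc^\omega$. We claim that $\varphi_{j+2}=\varphi_j$ whenever $j\ge2k$ and $\varphi$ has depth $k$. Literals and Boolean connectives are immediate. For $\varphi=A\,\mathcal UB$ or $A\,\mathcal WB$, which covers $\mathcal F$ and $\mathcal G$, we have

$$\varphi_{j+1}=B_{j+1}\vee(A_{j+1}\wedge\varphi_j).$$

By induction, for $j\ge2k-2$ the value $\varphi_{j+2}$ is obtained from $\varphi_j$ by a monotone map that depends only on the parity of $j$. Monotone maps on $\{0,1\}$ are idempotent, which proves the claim. It therefore suffices to try $j\le2|f|+1$.

*(c)* Simplify away the constants. We may assume that one leaf $\neg p$ remains and that $1^\omega$ is not a model. Negation-free subformulas hold on $1^\omega$. Hence the path from the root to $\neg p$ contains no $\vee$.

Let $w$ be a model. Descend this path, recording the times at which the current subformula is required, starting from $\{0\}$. A conjunction keeps the set, and $\mathcal X$ shifts it. The operator $\mathcal G$ extends it to a final segment of $\mathbb N$, and $\mathcal F$ replaces each time by one witness. Let $Z$ be the set reached at $\neg p$. Making $p$ true outside $Z$ preserves $f$, because the conjuncts beside the path are negation-free.

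If the path has no $\mathcal G$, then $Z$ is a singleton. If its lowest operator among $\mathcal F,\mathcal G$ is $\mathcal G$, then $Z$ is a final segment. In these cases $f$ has a model $1^t01^\omega$ or $1^t0^\omega$. Let $\delta(\varphi)$ be the nesting depth of $\mathcal X$. A direct induction shows that $\varphi$ has the same value on $1^tz$ and $1^{t+1}z$ whenever $t>\delta(\varphi)$. So we may take $t\le|f|$.

Otherwise the lowest such operator heads a subformula $\mathcal F\gamma$ and lies below some $\mathcal G$. Then $w$ has infinitely many zeros. We show that $u=(1^{|f|}0)^\omega$ is a model. Note that each window of $u$ of length at most $|f|$ contains at most one zero.

Let $\varphi$ be a subformula that is negation-free or contains $\mathcal F\gamma$. We claim that if $\varphi$ holds at $(w,t)$, and $w(t+i)\le u(t'+i)$ for $0\le i\le\delta(\varphi)$, then $\varphi$ holds at $(u,t')$. The induction is immediate for $p,\wedge,\vee,\mathcal X$. The other cases are as follows.

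- *$\varphi=\mathcal G\psi$.* Since $w$ has infinitely many zeros, each relevant window of $u$ dominates a window of $w$ starting after $t$. So $\psi$ holds everywhere in $u$.
- *$\varphi=\mathcal F\psi$ with $\psi\ne\gamma$.* A window of ones in $u$, after $t'$, dominates the window of a witness for $\psi$ in $w$.
- *$\varphi=\mathcal F\gamma$.* The formula $\gamma$ is equivalent to a conjunction of some $\mathcal X^j\neg p$ with shifted negation-free subformulas. A witness in $w$ has a zero at offset $j$. Its window is dominated by a window of $u$, after $t'$, whose only zero is at offset $j$. All the conjuncts hold there.

Applying the claim to $f$ with $t=t'=0$ completes the proof. ∎

**Operators, variables and depth**

**Theorem 4 (Classification).** Consider formulas with at most $\nu\ge1$ variables, depth at most $k$, and one of the operator sets below, where $\infty$ means no bound. If $\nu$ and $k$ are finite, MU-dec is in P. If $\nu=\infty$ and $k\le1$, it is $D^P$-complete. The other cases are given by the table, where $D^P$ and PSPACE denote completeness.

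| temporal operators | $\nu=1,\ k=\infty$ | $2\le\nu<\infty,\ k=\infty$ | $\nu=\infty,\ k\ge2$ |
|---|---|---|---|
| $\mathcal X$ | $D^P$ | $D^P$ | $D^P$ |
| $\mathcal F,\mathcal G$ | in P | $D^P$ | $D^P$ |
| $\mathcal X,\mathcal F,\mathcal G$ | PSPACE | PSPACE | PSPACE |
| $\mathcal F,\mathcal G,\mathcal U,\mathcal W$ | in P | PSPACE | PSPACE |
| all | PSPACE | PSPACE | PSPACE |

MU-search is polynomial in the P cases and FPSPACE-complete in the PSPACE cases.

**(proof)** The upper bounds follow from Fact 1 and Theorem 3(b). Each PSPACE case contains one of $\mathcal C_2,\dots,\mathcal C_5$, so Theorem 2 applies. Fact 2 gives $D^P$-hardness when $\nu=\infty$. It also covers the first row, by replacing the literals $x_i,\neg x_i$ of a CNF with $\mathcal X^ip,\mathcal X^i\neg p$.

It remains to treat $\mathcal F,\mathcal G$ with two variables. Let $\phi$ be a CNF on $x_1,\dots,x_n$ with nonempty clauses, and put $K=3n+1$. Let $\lambda_j$ be $p$ for odd $j$ and $\neg p$ for even $j$. Define

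$$\chi_i=\mathcal F(\alpha_1\wedge\mathcal F(\alpha_2\wedge\dots\wedge\mathcal F\alpha_K)\cdots),$$

where $\alpha_{3i}=\lambda_{3i}\wedge q$ and $\alpha_j=\lambda_j$ otherwise. Obtain $\hat\phi$ by substituting $\chi_i$ for $x_i$, and the negation normal form of $\neg\chi_i$ for $\neg x_i$.

Encode an assignment by the following word. Position $j$ satisfies $\lambda_j$ for $0\le j\le K+1$, and the last letter repeats forever. The variable $q$ is false exactly at the positions $3i$ with $x_i$ false.

The formula $\chi_i$ asks for times $t_1\le\dots\le t_K$ with $\alpha_h$ true at $t_h$. Alternation forces $1\le t_1<\dots<t_K\le K$, so $t_h=h$. Hence $\chi_i$ has the value of $x_i$.

With any leaf erased, $\chi_i$ holds on every such word, as the following witnesses show.

- For $q$, take $t_h=h$.
- For $\lambda_{3i}$, take $t_{3i}=3i-1$ and $t_h=h$ otherwise.
- For $\lambda_j$ with $j<3i$, take $t_h=h$ for $h<j$, $t_j=j-1$, and $t_h=h-2$ for $h>j$.
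- For $\lambda_j$ with $j>3i$, take $t_h=h+2$ for $h<j$, $t_j=j+1$, and $t_h=h$ for $h>j$.

The normal form of $\neg\chi_i$ uses only $\mathcal G$ and $\vee$, so erasing any of its leaves makes it valid.

Conversely, any word defines an assignment through the values of the $\chi_i$. Thus $\hat\phi$ and $\phi$ are equisatisfiable. Moreover, erasing a leaf in the image of a clause $C$ makes $\hat\phi$ satisfiable exactly when $\phi$ without $C$ is satisfiable. So $\hat\phi$ is MU exactly when $\phi$ is. ∎

## 4 Conclusion

The lower bounds of [5] for MU-dec and MU-search survive restriction to one variable and one negation. Without binary temporal operators the threshold is two negations, and without $\mathcal X$ it is two variables. Below these thresholds both problems are polynomial. We leave open how many negations are needed for PSPACE-hardness without $\mathcal X$; by Theorem 3(b), it is at least two unless P = PSPACE.

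## References

1. M. Bauland, T. Schneider, H. Schnoor, I. Schnoor, H. Vollmer. The complexity of generalized satisfiability for linear temporal logic. *Logical Methods in Computer Science* 5(1), 2009.
2. N. Bezhanishvili, B. ten Cate, A. Ganguly, A. Meier. Modal fragments. arXiv:2603.05055, 2026.
3. S. Demri, Ph. Schnoebelen. The complexity of propositional linear temporal logics in simple cases. *Information and Computation* 174(1), 2002.
4. D. Fisman, O. Kupferman, S. Sheinvald-Faragy, M. Y. Vardi. A framework for inherent vacuity. In *HVC*, 2008.
5. F. Hantry, L. Saïs, M.-S. Hacid. On the complexity of computing minimal unsatisfiable LTL formulas. arXiv:1203.3706, 2012.
6. H. Kleine Büning, X. Zhao. Minimal false quantified Boolean formulas. In *SAT*, 2006.
7. C. H. Papadimitriou, D. Wolfe. The complexity of facets resolved. *Journal of Computer and System Sciences* 37(1), 1988.
8. V. Schuppan. Towards a notion of unsatisfiable and unrealizable cores for LTL. *Science of Computer Programming* 77, 2012.
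9. A. P. Sistla, E. M. Clarke. The complexity of propositional linear temporal logics. *Journal of the ACM* 32(3), 1985.
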